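# A Short Proof of the Correctness Theorem for Abstraction-Based Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that reasons with abstract actions has to bound the set of probability distributions that an action can produce. Ha and Haddawy represent such sets by *affine-trees* and give three rules for projecting an action on them. Their Correctness Theorem says that the rules are sound and that their results are nested. The published argument draws on six lemmas and takes a tree through four successive transformations. We prove the whole theorem without these transformations, from one elementary convexity lemma whose proof is included. The key observation is that the star which the third rule attaches to a set of states is convex and contains, term by term, the star which the second rule attaches to each of those states.

## 1 INTRODUCTION

Abstraction lets a decision-theoretic planner evaluate many plans at once. The price is that the outcome of a plan becomes a set of probability distributions, which usually has to be approximated. If plans are to be discarded safely, the approximation must contain every distribution that can actually arise.

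Projection rules with this property were developed by Chrisman [2] for belief functions and by Doan [3] for interval mass assignments. Ha and Haddawy [8] generalized both representations to trees with interval-labeled branches, and proposed three rules. The first two work state by state. The third handles a whole set of states in one step, which makes it the practical one and also the one whose correctness is least evident.

The Correctness Theorem [8, Theorem 2] relates the three rules to each other and to the true outcome of the action. To compare the second rule with the third, its proof fixes a distribution on a set of states and builds the corresponding two-level tree. It then flattens this tree, merges groups of branches, and finally merges the stars obtained from all choices of the distribution.

In this paper, we make the comparison *before* the states are mixed. For a single state it can be read off from the definitions, and convexity then takes care of all mixtures. The convexity costs nothing extra, since it comes from the lemma that is needed anyway to relate the first two rules.

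Section 2 defines affine-trees and proves this lemma. Section 3 recalls the action model. Section 4 states the projection rules and proves the Correctness Theorem (Theorem 1). Section 5 is a supplement showing that the rules need not be applied to the same tree. Section 6 compares the proof with earlier work. The definitions and rules are those of [8], but none of its results is assumed.

**Terminology and Notation.** Let $\Omega$ be a finite set of *states* and $\wp \subset \mathbb{R}^\Omega$ the set of probability distributions on it. We identify each state with its point mass. A *world* is a subset of $\wp$, and $\mathbf{CH}(w)$ is the convex hull of the world $w$, with no closure taken. An *interval* is a subinterval of $[0,1]$ that may or may not contain its endpoints. Intervals are multiplied elementwise, which again gives an interval. Subsets of $\mathbb{R}^\Omega$ are added and scaled elementwise, except that a term of weight zero is always ignored: $0A=\{0\}$, even if $A$ is empty.

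## 2 AFFINE-TREES AND THEIR CONVEX HULLS

### 2.1 BASIC DEFINITIONS

**Definition 1 (The Affine-Operator)** *Let $\vec Q=(Q_1,\dots,Q_n)$ be intervals and $\vec w=(w_1,\dots,w_n)$ worlds. Call a vector $q$ admissible if $q_i\in Q_i$ for all $i$ and $\sum_i q_i=1$. Then*

$$\vec Q\otimes\vec w \;=\; \bigcup_{q\text{ admissible}}\ \sum_{i} q_i w_i. \tag{1}$$

For nonempty $w_i$ this is exactly the operator of [8]. The convention on zero weights is needed because the third projection rule can put an empty leaf on a branch labeled $\{0\}$. Such branches must be ignored in [8] as well, and they are explicitly pruned in the companion paper [4].

An *affine-tree* is a finite rooted tree with an interval on each branch and a world at each leaf. Evaluating (1) from the leaves up gives the world that the tree *represents*. A tree of depth one is a *star*. Formula (1) is increasing in each $w_i$, so enlarging the leaves of a tree can only enlarge its world. We refer to this as *monotonicity*.

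**Definition 2 (Affine-Worlds)** *An affine-tree is standard if every leaf is a single state. An affine-world is a world represented by a standard tree.*

For nonempty $B\subseteq\Omega$, the world $\mathbf{CH}(B)$ is represented by the star with one branch $[0,1]$ leading to each $b\in B$. The empty world $\mathbf{CH}(\emptyset)$ is represented by a single branch $\{0\}$ leading to any state, since this star has no admissible vector. Substituting these stars turns any tree with leaves of the form $\mathbf{CH}(B)$ into a standard tree for the same world, called its *standardization*.

### 2.2 THE HULL LEMMA

For a convex set $W$ and numbers $\alpha,\beta\ge 0$,

$$\alpha W+\beta W=(\alpha+\beta)W. \tag{2}$$

This is trivial if $\alpha$ or $\beta$ is zero. Otherwise, after division by $\alpha+\beta$, the inclusion $\subseteq$ is the definition of convexity, and $\supseteq$ follows by using the same point twice.

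**Lemma 1 (Hull Lemma)** *If an affine-tree represents $w$, then replacing each leaf by its convex hull gives a tree that represents $\mathbf{CH}(w)$. In particular, a tree with convex leaves represents a convex world.*

*Proof:* By induction on depth, it is enough to treat a star. Put $W_i=\mathbf{CH}(w_i)$, $V=\vec Q\otimes\vec W$ and $H=\mathbf{CH}(\vec Q\otimes\vec w)$. We show that $V=H$.

Let $q,q'$ be admissible and $0<t<1$. Then $tq+(1-t)q'$ is admissible, so (2) gives

$$t\sum_i q_iW_i+(1-t)\sum_i q'_iW_i=\sum_i\bigl(tq_i+(1-t)q'_i\bigr)W_i\subseteq V.$$

Thus $V$ is convex. It contains $\vec Q\otimes\vec w$, and hence $H$.

Conversely, fix an admissible $q$, so that $\sum_i q_iw_i\subseteq H$. When the other summands are held fixed, the points $x_i$ for which $\sum_j q_jx_j\in H$ form a convex set. We may therefore enlarge $w_1$ to $W_1$, then $w_2$ to $W_2$, and so on, without the sum leaving $H$. Hence $V\subseteq H$. □

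## 3 ACTION MODEL

### 3.1 PRIMITIVE ACTIONS

A *primitive action* $\lambda$ is a list of triples $\langle C_i,p_i,e_i\rangle$, $i=1,\dots,n$, with conditions $C_i\subseteq\Omega$, probabilities $p_i\in[0,1]$ and effects $e_i:\Omega\to\Omega$. For every state $b$ we require $\sum_{i:\,b\in C_i}p_i=1$ and set

$$\lambda(b)=\sum_{i:\,b\in C_i}p_i\,e_i(b). \tag{3}$$

The action is extended linearly, so that $\lambda(x)=\sum_b x(b)\lambda(b)$ for $x\in\wp$.

### 3.2 ABSTRACT ACTIONS

An *abstract action* $\Lambda$ is a list of triples $\langle C_i,P_i,E_i\rangle$, $i=1,\dots,n$, where the conditions $C_i$ cover $\Omega$, the $P_i$ are intervals, and each $E_i$ sends a state to a set of states. We write $E_i(B)=\bigcup_{b\in B}E_i(b)$.

A primitive action $\lambda$ *instantiates* $\Lambda$, written $\lambda\in\Lambda$, if it has the same conditions and satisfies $p_i\in P_i$ and $e_i(b)\in E_i(b)$ for all $i$ and $b$. The outcome of $\Lambda$ on a world $w$ is

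$$\Lambda(w)=\{\lambda(x) : \lambda\in\Lambda,\ x\in w\}.$$

Primitive actions are the special case in which all $P_i$ and $E_i(b)$ are singletons.

## 4 PROJECTING ACTIONS ON AFFINE-WORLDS

Fix an action $\Lambda$ and an affine-world $w$. Let $T$ be any tree for $w$ whose leaves have the form $\mathbf{CH}(B)$ with $B\subseteq\Omega$; standard trees are of this form. Let $T^\circ$ be its standardization. For $B,C\subseteq\Omega$, define the interval

$$S_B(C)=\begin{cases}\{0\}&\text{if } B\cap C=\emptyset,\\ \{1\}&\text{if } \emptyset\ne B\subseteq C,\\ [0,1]&\text{otherwise,}\end{cases}$$

and abbreviate $S_{\{b\}}$ to $S_b$. Each rule substitutes an $n$-branch star for every leaf.

**Projection Rule 1 (PR1)** *In $T^\circ$, substitute for each leaf $b$ the star $T_1(\Lambda,b)$ with intervals $S_b(C_i)P_i$ and leaves $E_i(b)$.*

**Projection Rule 2 (PR2)** *In $T^\circ$, substitute for each leaf $b$ the star $T_2(\Lambda,b)$ with intervals $S_b(C_i)P_i$ and leaves $\mathbf{CH}(E_i(b))$.*

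**Projection Rule 3 (PR3)** *In $T$, substitute for each leaf $\mathbf{CH}(B)$ the star $T_3(\Lambda,\mathbf{CH}(B))$ with intervals $S_B(C_i)P_i$ and leaves $\mathbf{CH}(E_i(B\cap C_i))$.*

We write $T_j(\Lambda,w)$ for the result of rule $j$, and use the same symbols for these trees and stars as for their worlds.

**Theorem 1 (The Correctness Theorem of Ha and Haddawy)** *For every action $\Lambda$ and affine-world $w$, the world $T_3(\Lambda,w)$ is an affine-world, and*

$$T_3(\Lambda,w)\;\supseteq\;T_2(\Lambda,w)\;=\;\mathbf{CH}(T_1(\Lambda,w))\;\supseteq\;\mathbf{CH}(\Lambda(w))\;\supseteq\;\Lambda(w).$$

*Proof:* The leaves of $T_3(\Lambda,w)$ are convex hulls of sets of states, so this tree can be standardized and its world is an affine-world. We prove the chain from left to right.

*(i) $T_3\supseteq T_2$.* Take a leaf $\mathbf{CH}(B)$ of $T$, a state $b\in B$, and a vector $q$ admissible for $T_2(\Lambda,b)$. Since $S_b(C_i)\subseteq S_B(C_i)$, the vector $q$ is also admissible for $T_3(\Lambda,\mathbf{CH}(B))$. Whenever $q_i>0$ we have $b\in C_i$, and so $E_i(b)\subseteq E_i(B\cap C_i)$. Comparing the sums in (1) term by term gives

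$$T_2(\Lambda,b)\subseteq T_3(\Lambda,\mathbf{CH}(B))\qquad\text{for every } b\in B. \tag{4}$$

The world that PR2 puts in place of $\mathbf{CH}(B)$ consists of convex combinations of points from the left sides of (4). The right side is convex by Lemma 1, so it contains this world. Monotonicity in $T$ now gives $T_2(\Lambda,w)\subseteq T_3(\Lambda,w)$.

*(ii) $T_2=\mathbf{CH}(T_1)$.* This is Lemma 1 for the tree $T_1(\Lambda,w)$.

*(iii) $T_1\supseteq\Lambda(w)$.* Let $\lambda\in\Lambda$. A linear map commutes with the weighted sums and unions in (1), so $\lambda(w)$ is represented by $T^\circ$ with each leaf $b$ replaced by $\lambda(b)$. By (3), $\lambda(b)\in T_1(\Lambda,b)$. Monotonicity gives $\lambda(w)\subseteq T_1(\Lambda,w)$. Taking the union over $\lambda$ and then convex hulls completes the chain. □

The tree produced by PR3 is again a valid input to PR3, and $\Lambda(w)$ is increasing in $w$. By induction, projecting a sequence of actions with PR3 therefore yields a world that contains the true outcome.

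## 5 THE CHOICE OF TREE

An affine-world has many trees, and the notation $T_j(\Lambda,w)$ does not record which one is used. Above, as in the proof in [8], PR1 and PR2 were applied to the standardization of the tree given to PR3. Identity (2) shows that this link can be dropped.

**Proposition 1 (Tree Independence of PR2)** *For $x\in\wp$ let $\Phi(x)=\sum_b x(b)\,T_2(\Lambda,b)$, and for a world $w$ let $\Phi(w)=\bigcup_{x\in w}\Phi(x)$. Applied to any standard tree for $w$, PR2 yields the world $\Phi(w)$.*

*Proof:* Each $T_2(\Lambda,b)$ is convex by Lemma 1. Hence (2) gives $\Phi(\sum_i q_ix_i)=\sum_i q_i\Phi(x_i)$ for every convex combination of distributions $x_i$. Taking unions as in (1), we get

$$\Phi(\vec Q\otimes\vec w)=\vec Q\otimes(\Phi(w_1),\dots,\Phi(w_n)).$$

At a leaf, $\Phi(b)=T_2(\Lambda,b)$. The claim follows by induction on depth. □

Parts (ii) and (iii) of the proof of Theorem 1 apply to any standard tree. The theorem thus remains true when the three rules are applied to three unrelated trees for $w$. The result of PR3 itself does depend on the tree.

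**Example 1.** Let $\Omega=\{a,b\}$. Give $\Lambda$ four branches of probability $1/2$, one for each pairing of a condition, $\{a\}$ or $\{b\}$, with a constant effect, $a$ or $b$. On $w=\mathbf{CH}(\Omega)$, PR2 yields only the uniform distribution, and so does PR3 on the standard star for $w$. On the one-leaf tree $\mathbf{CH}(\Omega)$, however, PR3 creates four branches labeled $[0,1/2]$ and yields all of $\wp$. In particular, the first inclusion of Theorem 1 can be strict.

## 6 RELATED WORK AND FUTURE RESEARCH

The closest work is the argument of Ha and Haddawy [8]. It obtains $T_3\supseteq T_2$ from an instantiation step, their Tree-Flattening, Branch-Merging, Star-Merging and Monotonicity Lemmas, and a bound on the probability of each condition under the chosen distribution. The rest of the chain uses their CH Invariance and Action Semi-Invariance Lemmas. The proofs of all six lemmas are deferred to a longer report.

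Our Lemma 1 is the tree form of their CH Invariance Lemma, for one direction of which they credit Vu Ha Van. Parts (ii) and (iii) of our proof follow their route, with the linearity of $\lambda$ in place of a separate lemma. The simplification lies in part (i), which reuses Lemma 1 and otherwise needs only a term-by-term comparison of two stars. Instantiation, flattening, branch-merging and the bound on the conditions all disappear, and no intermediate tree is built.

Doan and Haddawy [4] state a soundness theorem for a closely related rule without giving its proof. Ha, Doan, Vu and Haddawy [7] later studied the operator geometrically under the name *cc-operator*. We have not had access to the full text of [7] or to the report cited in [8], so our comparison is with the argument printed in [8].

The convexity facts behind Lemma 1 are classical. Identity (2) is Theorem 3.2 of Rockafellar [9]. The fact that convex hulls commute with sums of sets is also standard, and is used for sets of distributions by Bonchi, Sokolova and Vignudelli [1]. Covering a block of states by intervals wide enough for each of its members is the familiar idea behind interval abstraction of Markov chains [5], and inclusion (4) shows that PR3 is a construction of this kind. Stars with leaves $\mathbf{CH}(B)$ have recently reappeared as the transition sets of the interval set-valued MDPs of Gracia and Lahijanian [6], whose soundness theorem concerns a different problem, abstraction from sampled data.

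Theorem 1 does not say how much precision PR3 gives up, and Example 1 shows that it can give up all of it. Proposition 1 supplies a benchmark for this loss that does not depend on the tree. It would be useful to know how to split the leaves of a tree so as to approach this benchmark with few additional branches.

## References

[1] F. Bonchi, A. Sokolova, and V. Vignudelli. Presenting convex sets of probability distributions by convex semilattices and unique bases. arXiv:2005.01670, 2020.

[2] L. Chrisman. Abstract probabilistic modeling of action. In *Proceedings of the First International Conference on AI Planning Systems*, 1992.

[3] A. Doan. Modeling probabilistic actions for practical decision-theoretic planning. In *Proceedings of the Third International Conference on AI Planning Systems*, 1996.

[4] A. Doan and P. Haddawy. Sound abstraction of probabilistic actions in the constraint mass assignment framework. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:1302.3574.

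[5] H. Fecher, M. Leucker, and V. Wolf. Don't know in probabilistic systems. In *Model Checking Software (SPIN)*, 2006.

[6] I. Gracia and M. Lahijanian. Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254, 2026.

[7] V. A. Ha, A. Doan, V. H. Vu, and P. Haddawy. Geometric foundations for interval-based probabilities. *Annals of Mathematics and Artificial Intelligence*, 24:1–21, 1998.

[8] V. Ha and P. Haddawy. Theoretical foundations for abstraction-based probabilistic planning. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*, pages 291–298, 1996. arXiv:1302.3581.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
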